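# Normalized Imitation of Past Successes is Nearly Optimal: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-conditioned behavioral cloning (OCBC) learns each task by imitating the actions that happened to solve it. Eysenbach et al. showed that this can lower returns. They also stated that a normalized variant, trained on data whose importance weights are within $\epsilon$ of one, ends up within $2\gamma\epsilon/(1-\gamma)^2$ of optimal. Their argument cites the error bound for greedy approximate policy iteration, although the variant is not greedy. We prove the bound directly, with the same constant, from the Bellman equations and the AM–GM inequality. We make explicit two hypotheses that the original statement leaves implicit, and show by example why they are needed.

## 1 Introduction

Many reinforcement learning methods relabel experience with the outcomes it achieved and then imitate it [2, 3]. These OCBC methods use only supervised learning, but they can fail in stochastic environments [4, 5]. Eysenbach, Udatha, Levine and Salakhutdinov [1] traced the failure to an implicit averaging of the policies for different tasks. They proposed *normalized OCBC* to cancel that averaging. Their main guarantee [1, Lemma 4.1] is that its iterates are asymptotically near-optimal.

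The argument in [1] bounds the error in the Q-values and then appeals to a theorem of Bertsekas and Tsitsiklis [6]. That theorem does most of the work, and it gives the stated constant only for greedy updates. Normalized OCBC merely reweights its previous policy. The convergence proofs that we know for this reweighting [7, 8] need exact Q-values, because they start from the fact that returns never decrease.

This paper gives a direct proof. The key idea is to follow the *geometric mean* of the normalizing constants across iterations. The update is a product, so this mean controls the current policy. Geometric means are superadditive, so it also satisfies a Bellman inequality. We never have to compare the values of successive policies or show that they converge.

Our main contribution is the resulting one-page proof. We assume that the initial policy has full support, and we read the importance-weight filter as the proof in [1] does. The bound is false without full support, and it is false for a literal reading of the pseudocode in [1] (Sec. 5). We also derive the negative results of [1] from one closed-form example, and obtain an $O(1/k)$ rate when the Q-values are exact.

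## 2 Preliminaries

States $s$, actions $a$ and tasks $e$ range over finite sets. The initial distribution is $p_0$, the dynamics are $p(s'\mid s,a)$, and the discount is $\gamma\in[0,1)$. Each pair $(s,a)$ is labeled with an outcome drawn from $p(e\mid s,a)$, which may ignore $a$. The policy at iteration $k$ is $\pi_k(a\mid s,e)$.

We fix one task $e$ and usually drop it from the notation. Its reward is $r(s,a)=(1-\gamma)\,p(e\mid s,a)$, so all values lie in $[0,1]$. Let $V_k,Q_k$ be the value functions of $\pi_k(a\mid s)=\pi_k(a\mid s,e)$, and let $V^*,Q^*$ be the optimal ones. Writing $(Pf)(s,a)=\sum_{s'}p(s'\mid s,a)f(s')$, the Bellman equations are

$$
Q_k=r+\gamma PV_k,\qquad V_k=\sum_a\pi_kQ_k,\qquad Q^*=r+\gamma PV^*,\qquad V^*=\max_aQ^*.
$$

Products, powers and inequalities of functions are pointwise.

### 2.1 OCBC and normalized OCBC

To generate a training example, command a task $e'$ and run $\pi_k(\cdot\mid\cdot,e')$. Independently pick a time $t$, with every time having positive probability, and a delay $n\ge0$ with probability $(1-\gamma)\gamma^n$. Relabel $(s_t,a_t)$ with the outcome $e_+$ drawn at time $t+n$. The Bayes-optimal conditional and unconditional imitation policies are

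$$
\pi_O(a\mid s,e)=\Pr(a\mid s,\,e_+=e),\qquad \pi_N(a\mid s)=\Pr(a\mid s).
$$

OCBC sets $\pi_{k+1}=\pi_O$. Normalized OCBC sets $\pi_{k+1}\propto\pi_k\,\pi_O/\pi_N$.

## 3 Relating OCBC to Q-values

This section recalls how both updates are expressed through Q-values, and then shows why the plain update needs repair.

### 3.1 What do the imitation policies compute?

Let $Q_k^{e'}$ be the Q-function of $\pi_k(\cdot\mid\cdot,e')$ for our fixed reward $r$. Let $w_k(e'\mid s,a)$ be the probability that a training example at $(s,a)$ was collected under command $e'$. Given $(s,a)$ and $e'$, the label equals $e$ with probability $Q_k^{e'}(s,a)$. Hence

$$
W_k(s,a)\triangleq\Pr(e_+=e\mid s,a)=\sum_{e'}w_k(e'\mid s,a)\,Q_k^{e'}(s,a). \tag{1}
$$

As observed in [1], Bayes' rule now gives $\pi_O\propto\pi_NW_k$. Normalized OCBC is therefore the update

$$
\pi_{k+1}(a\mid s)\,Z_k(s)=\pi_k(a\mid s)\,W_k(s,a),\qquad Z_k(s)\triangleq\sum_a\pi_k(a\mid s)\,W_k(s,a). \tag{2}
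$$

If $Z_k(s)=0$, any choice of $\pi_{k+1}(\cdot\mid s)$ satisfies Eq. 2, so zero rewards need no special treatment. At pairs absent from the data we set $w_k(e\mid s,a)=1$ and take Eq. 2 as the definition. Appendix A.3 checks that this convention is harmless.

### 3.2 OCBC can get worse at every iteration

We use a *fork* environment with $\gamma>0$, similar to the two-action example of [5]. From the initial state $s_0$, action $a\in\{0,1\}$ leads to an absorbing state $z_a$. Tasks $0$ and $1$ are commanded equally often. The state $s_0$ carries a failure label that is never commanded, so $W_k(s_0,a)=\gamma\,p(e\mid z_a)$.

Label $z_1$ with outcome $1$, and label $z_0$ by a fair coin. Start from the optimal policy, which takes action $e$ on task $e$. Outcome $0$ can only follow action $0$, so OCBC keeps that action for task $0$. Let $y_k=\pi_k(1\mid s_0,1)$. Then $\pi_N(1\mid s_0)=y_k/2$, and

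$$
y_{k+1}=\frac{y_k/2}{y_k/2+\frac12(1-y_k/2)},\qquad\text{that is,}\qquad\frac1{y_{k+1}}=\frac1{y_k}+\frac12 .
$$

Thus $y_k=2/(k+2)$. The return on task $1$ is $\gamma(1+y_k)/2$, which proves the following result. It contains Propositions 3.3–3.5 of [1].

**Proposition 3.1.** *In this environment, the $k$-th OCBC iterate has return $\gamma\left(\frac12+\frac1{k+2}\right)$ on task $1$. These returns decrease strictly from the best possible value and converge to the worst.*

## 4 Analyzing Normalized OCBC

Normalization removes the factor $\pi_N$, but $W_k$ still mixes the Q-values of different policies. The importance-weight filter of [1] is meant to limit this mixing.

### 4.1 What must the data satisfy?

**Assumption 1 (full support).** $\pi_0(a\mid s)>0$ for all $s$ and $a$.

**Assumption 2 (filtered data).** Whenever $w_k(e'\mid s,a)>0$, every finite trajectory $\tau$ starting from $(s,a)$ has an importance weight within $\epsilon$ of one:

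$$
\ell\,\pi_k(\tau\mid s,a,e)\;\le\;\pi_k(\tau\mid s,a,e')\;\le\;u\,\pi_k(\tau\mid s,a,e). \tag{3}
$$

The proof and the algorithm in [1] orient the ratio in opposite ways. We allow both, so $(\ell,u)$ may be $(1-\epsilon,\,1+\epsilon)$ or $\left(\frac1{1+\epsilon},\frac1{1-\epsilon}\right)$. For $\epsilon\ge\frac12$ we impose no condition.

Assumption 2 is the property of relabeling invoked in Step 1 of [1, Appendix C.2]. It can be enforced for any commanded task $e$. Keep the experience of a task $e'$ only if all of its trajectories satisfy Eq. 3, and fit both $\pi_O$ and $\pi_N$ to what is kept. Task $e$ itself always qualifies.

### 4.2 Why geometric means?

Write $\bar f_k=(f_0f_1\cdots f_{k-1})^{1/k}$ and $\lambda=\max\{0,\,1-2\epsilon\}$. The filter gives $r+\lambda\gamma PZ_k\le W_k\le Q^*$ at each iteration. Both inequalities survive taking geometric means, and Eq. 2 telescopes. Together these facts yield

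$$
\pi_0^{1/k}\left(r+\lambda\gamma P\bar Z_k\right)\;\le\;\pi_k^{1/k}\,\bar Z_k\;\le\;Q^*. \tag{4}
$$

The left inequality forces $\bar Z_k$ to be almost as large as $V^*$. The right inequality then forces $\pi_k$ to abandon every action whose $Q^*$-value is well below $V^*$. This gives the guarantee (proof in Appendix A.1):

**Theorem 4.1.** *Under Assumptions 1 and 2, normalized OCBC with Bayes-optimal imitation policies satisfies*

$$
\limsup_{k\to\infty}\,\|V^*-V_k\|_\infty\le\frac{2\gamma}{(1-\gamma)^2}\,\epsilon .
$$

*In particular, the same bound holds for $\limsup_k\left|\mathbb E_{p_0}[V^*(s_0)]-\mathbb E_{p_0}[V_k(s_0)]\right|$, which is the conclusion of [1, Lemma 4.1].*

### 4.3 Relationship with earlier convergence proofs

**Approximate policy iteration.** The result cited in [1] is [6, Proposition 6.2]. It bounds the limiting loss by $(\eta+2\gamma\epsilon)/(1-\gamma)^2$ when each value estimate is within $\epsilon$ of the truth and each update is within $\eta$ of greedy. Its proof uses one lemma to limit how much an update can hurt, and a second to obtain a recursion for the loss. The argument in [1] takes $\eta=0$, which Eq. 2 does not justify. That route therefore needs both lemmas and a further argument to control $\eta$. Our proof needs none of the three.

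**EM policy search.** When $W_k=Q_k$, Eq. 2 is reward-weighted regression [9, 10], also studied as success conditioning [11]. Štrupl et al. [7] proved its global convergence on compact spaces. Brun and Sun [8] gave a shorter proof for finite MDPs, which is the closest to ours. Both use the telescoped product, and [8] also takes its $k$-th root at a single state. Both rely on monotone improvement to obtain limiting values, which is not guaranteed when $\epsilon>0$. We replace monotonicity by moving the geometric mean through the transition operator $P$.

This step is a multiplicative counterpart of the arithmetic averaging of Q-values used to analyze exponential updates [12, 13]. In the exact case it also gives a rate (proof in Appendix A.2):

**Corollary 4.2.** *Suppose that $W_k=Q_k$ for all $k$, and that $m=\min_{s,a}\pi_0(a\mid s)>0$. Then for all $k\ge1$,*

$$
\|V^*-V_k\|_\infty\le\frac{\log(1/m)}{(1-\gamma)\,k}.
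$$

Brun and Sun prove this rate for single-period problems [8, Theorem 2]. Their bound for discounted problems is $O(k^{-1/p})$, with an instance-dependent $p>1$ [8, Theorem 3].

## 5 Are the Assumptions Needed?

We return to the fork, now with $p(e\mid z_a)=\frac23$ for $e=a$ and $\frac13$ for the other task. The optimal return is $2\gamma/3$. Policies start uniform at the absorbing states, and they remain so by symmetry.

**Without full support.** Suppose both tasks always take action $0$ at $s_0$. All importance weights equal one, so Assumption 2 holds with $\epsilon=0$. Reweighting never introduces action $1$, so task $1$ loses $\gamma/3$ forever.

**With the filter as printed.** Algorithm 2 of [1] discards individual segments when fitting $\pi_O$, but fits $\pi_N$ to all the data. The chance of passing the filter then enters the ratio $\pi_O/\pi_N$, which need not be proportional to the average in Eq. 1.

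To see the effect, let task $e$ take action $e$ at $s_0$ with probability $\frac13$, and let $\epsilon<\frac12$. A segment from $s_0$ that is collected for one task and labeled with the other has weight $2$ or $\frac12$, so it is discarded. Hence

$$
\pi_O(a\mid s_0,e)\;\propto\;\pi_k(a\mid s_0,e)\,p(e\mid z_a)=\tfrac29\qquad\text{for both actions.}
$$

So $\pi_O$ is uniform, and by symmetry so is $\pi_N$. This full-support policy is therefore a fixed point, with return $4\gamma/9$. Its loss of $2\gamma/9$ exceeds the claimed bound whenever $\epsilon<(1-\gamma)^2/9$. The guarantee thus holds for the filtered data described by the proof in [1], but not for the printed pseudocode.

## 6 Conclusion

We have shown that the guarantee for normalized OCBC follows from a single two-sided inequality for geometric means, Eq. 4. The proof treats the reweighting update itself, allows zero rewards, and uses no theory of approximate policy iteration.

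One limitation, shared with [1], is that we ignore sampling and approximation error. A second is that Assumption 2 lets tasks share experience only when their policies are very similar. Finally, we do not know whether the factor $(1-\gamma)^{-2}$ is tight for this update.

## A Analysis

### A.1 Proof that normalized OCBC is nearly optimal

The geometric mean of nonnegative sequences is monotone and homogeneous. It is also superadditive, a classical fact [14]: if $h_j=x_j+y_j$, then $\bar x_k+\bar y_k\le\bar h_k$. This is trivial if some $h_j=0$ with $j<k$. Otherwise, AM–GM gives

$$
\frac{\bar x_k}{\bar h_k}+\frac{\bar y_k}{\bar h_k}\le\frac1k\sum_{j<k}\frac{x_j}{h_j}+\frac1k\sum_{j<k}\frac{y_j}{h_j}=1 .
$$

*Proof of Theorem 4.1.* The first step establishes Eq. 4. The other two steps each use one side of it.

**Step 1.** We claim that

$$
r+\lambda\gamma PZ_k\;\le\;W_k\;\le\;Q^*. \tag{5}
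$$

By Eq. 1, $W_k$ is an average of Q-functions for the reward $r$, so $r\le W_k\le Q^*$. This settles the case $\epsilon\ge\frac12$, where $\lambda=0$.

Now let $\epsilon<\frac12$. Commanding $e'$ instead of $e$ leaves the first reward $r(s,a)$ unchanged. By Eq. 3, it multiplies each later expected reward by a factor in $[\ell,u]$. Since $u\ge1$,

$$
r+\ell\gamma PV_k\;\le\;W_k\;\le\;uQ_k .
$$

Averaging the right inequality over $a\sim\pi_k$ gives $V_k\ge Z_k/u$. Substituting this on the left proves Eq. 5, because $\ell/u=\frac{1-\epsilon}{1+\epsilon}\ge\lambda$.

The left side of Eq. 5 is a nonnegative combination of $1$ and the numbers $Z_k(s')$, with coefficients that do not depend on $k$. Taking geometric means therefore gives $r+\lambda\gamma P\bar Z_k\le\bar W_k\le Q^*$. By induction on Eq. 2,

$$
\pi_k\prod_{j<k}Z_j=\pi_0\prod_{j<k}W_j,\qquad\text{that is,}\qquad\pi_k^{1/k}\bar Z_k=\pi_0^{1/k}\,\bar W_k .
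$$

Since $\pi_0\le1$, Eq. 4 follows.

**Step 2.** Let $g(s)=\liminf_k\bar Z_k(s)\in[0,1]$. We have $\pi_k\le1$, and $\pi_0^{1/k}\to1$ by Assumption 1. So the left side of Eq. 4 gives

$$
g(s)\ge r(s,a)+\lambda\gamma(Pg)(s,a)\ge r(s,a)+\gamma(Pg)(s,a)-2\gamma\epsilon\qquad\text{for all }s,a .
$$

Let $D=\max_s\left(V^*(s)-g(s)\right)$. Take a state $s$ attaining $D$ and an optimal action $a$ there. Subtracting the last display from $V^*(s)=r(s,a)+\gamma(PV^*)(s,a)$ gives $D\le\gamma D+2\gamma\epsilon$. Hence

$$
g\ge V^*-\delta,\qquad\text{where }\delta\triangleq\frac{2\gamma\epsilon}{1-\gamma}.
$$

**Step 3.** Suppose that $V^*(s)-Q^*(s,a)>\delta$. Then $0\le Q^*(s,a)<g(s)$, and the right side of Eq. 4 gives

$$
\limsup_k\,\pi_k(a\mid s)^{1/k}\le Q^*(s,a)/g(s)<1 .
$$

So $\pi_k(a\mid s)\to0$ for each of the finitely many such pairs. Therefore, uniformly in $s$,

$$
\begin{aligned}
0\le V^*(s)-V_k(s)&=\sum_a\pi_k(a\mid s)\Big[V^*(s)-Q^*(s,a)+\gamma\big(P(V^*-V_k)\big)(s,a)\Big]\\
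&\le\delta+o(1)+\gamma\|V^*-V_k\|_\infty .
\end{aligned}
$$

This last estimate is the usual loss bound for nearly greedy policies (cf. [15]). Maximizing over $s$ and rearranging gives

$$
\limsup_k\|V^*-V_k\|_\infty\le\frac{\delta}{1-\gamma}=\frac{2\gamma}{(1-\gamma)^2}\,\epsilon .\qquad\blacksquare
$$

### A.2 Proof of the rate for exact Q-values

*Proof of Corollary 4.2.* Here $Z_k=V_k$, and Eq. 5, hence Eq. 4, holds with $\lambda=1$. Since $r+\gamma P\bar V_k\le1$ and $1-m^{1/k}\le\frac1k\log\frac1m$,

$$
\bar V_k\ge m^{1/k}\left(r+\gamma P\bar V_k\right)\ge r+\gamma P\bar V_k-\tfrac1k\log\tfrac1m .
$$

The subtraction in Step 2 now gives $V^*-\bar V_k\le\frac{\log(1/m)}{(1-\gamma)k}$.

It remains to show that $V_k\ge\bar V_k$. This follows from the known monotonicity of exact reweighting [1, 7, 9], whose proof we recall. By Jensen's inequality,

$$
\sum_a\pi_{k+1}Q_k=\frac{\sum_a\pi_kQ_k^2}{V_k}\ge V_k
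$$

wherever $V_k>0$, and $\sum_a\pi_{k+1}Q_k\ge V_k$ is trivial elsewhere. Hence

$$
V_{k+1}-V_k\ge\sum_a\pi_{k+1}(Q_{k+1}-Q_k)\ge\gamma\min_s\left(V_{k+1}(s)-V_k(s)\right).
$$

Minimizing the left side over states shows that this minimum is nonnegative. $\blacksquare$

### A.3 Unvisited states do not matter

We check that the convention in Sec. 3.1 does not constrain the learner. Suppose that $\gamma>0$, that Assumption 1 holds, and that task $e$ is commanded and keeps its own experience. Delete the states that no policy reaches from $p_0$, since they do not affect returns.

We show by induction that $\pi_k(a\mid s)>0$ whenever $Q^*(s,a)>0$. Such a pair lies on a path from an initial state to a positive reward, and every pair on that path also has $Q^*>0$. By the inductive hypothesis, $\pi_k$ follows the path with positive probability. So $(s,a)$ occurs in the data, and $W_k(s,a)\ge w_k(e\mid s,a)\,Q_k(s,a)>0$. This gives $\pi_{k+1}(a\mid s)>0$.

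Consequently, task $e$ visits every state with $V^*(s)>0$ at every iteration, and Eq. 2 holds there by Bayes' rule. At all other states $W_k=Z_k=0$, so Eq. 2 holds whatever the learner does.
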